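# The Limit Law of IP Prices in Large Markets with Nonconvexities

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Neill, Sotkiewicz, Hobbs, Rothkopf and Stewart (2005) price a nonconvex market by fixing its integer decisions at their optimal values and reading off the dual variables of the remaining linear program. This paper asks whether these "IP prices" approach the Walrasian price as the market grows. We assume a fixed number of commodities, independent bounded participants with continuously distributed fixed costs and sizes, a random load, price caps, and certain regularity conditions. Let $P$ be the set of prices that clear the limit market when all commitments are frozen at their Walrasian values. We show that: (1) the IP price converges in distribution to a random extreme point of $P$, whose law is given by the Wachspress barycentric coordinates of the Walrasian price; (2) the prices of any fixed number of cheapest commitments are asymptotically independent; and (3) unless $P$ is a single point, a positive fraction of participants need start-up prices, and one fully informed participant can move the price to near any extreme point of $P$ by a vanishing change in its offer. In a multi-hour unit commitment model with start-up costs bounded away from zero, $P$ is never a single point.

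Economics, Equilibrium Pricing; Large Markets; Random Mixed Integer Programs

## I. Introduction

Scarf (1994) asked what could replace competitive prices when production is indivisible. O'Neill *et al.* (2005) answered with a construction. The auctioneer solves the mixed integer program (MIP), fixes the integer variables, and uses the duals of the resulting linear program (LP) to price both commodities and start-ups. These IP prices support the efficient allocation provided that participants take them as given.

The usual justification for taking prices as given is that the market is large. A large market also has a natural price of its own. Indivisibilities become negligible in the aggregate (Starr, 1969), and the limit economy has an ordinary Walrasian price $\lambda$. If IP prices extend competitive prices, one would expect them to approach $\lambda$, to become insensitive to any one bid, and to need few start-up payments. Computational experience has long pointed the other way: schedules of almost identical cost can have very different prices (Johnson *et al.*, 1997).

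In this paper we determine the limit. The number of commodities is fixed, participants are drawn independently, load is random, and prices are capped. The remaining conditions are Assumptions 1–4 of Section V. The answer depends only on $\lambda$ and on the convex set $P$ of prices that clear the limit market once commitments are frozen. If $P=\{\lambda\}$, the IP price converges to $\lambda$. Otherwise it becomes a lottery over the extreme points of $P$, with mean $\lambda$ and explicit probabilities. The second-best commitment gives an independent draw from the same lottery, although it costs only $O(\log n/n)$ more in a market with $n$ participants. So does a vanishingly small change in demand.

The lottery is not exceptional. Suppose each plant has a constant marginal cost. To recover a start-up cost, a running plant must have marginal cost strictly below the Walrasian price in the peak hour. No running plant is then marginal in that hour, and if demand is inelastic, $P$ contains a whole interval of peak prices.

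Section II reviews related work. Section III defines the market and the limit law. Section IV applies the results to Scarf's example and to a day-ahead power market. Section V contains the assumptions, theorems and proofs, and Section VI concludes.

## II. Related Literature

The closest earlier work concerns near-optimal unit commitment. Johnson *et al.* (1997) found that nearly optimal schedules can distribute surplus very differently. Sioshansi *et al.* (2008) and Sioshansi and Tignor (2012) studied the same effect with modern MIP solvers. Eldridge *et al.* (2018) showed that an approximate form of convex hull pricing removes it. For IP prices these studies give computational evidence. Theorem 2 identifies the limiting distribution of the effect in a random market.

A second literature bounds departures from equilibrium. By the Shapley–Folkman argument of Starr (1969), lost opportunity costs at convex hull prices (Gribik *et al.*, 2007) stay bounded as the market grows. Stevens *et al.* (2024) observe that no such bound need hold at IP prices. Hübner (2026) bounds the probability of an exact Walrasian equilibrium in a random market with both convex and nonconvex bidders. Roberts and Postlewaite (1976) give conditions under which the gain from manipulating Walrasian prices vanishes in large economies. We know of no earlier limit law for IP prices.

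Our proof borrows two ideas. The first comes from the study of random integer programs (Lueker, 1982; Dyer and Frieze, 1989; Borst *et al.*, 2023): good solutions are found among the few variables with small reduced cost, at a total loss of order $\log^2 n/n$. The second comes from number partitioning (Borgs *et al.*, 2001, 2009): subset sums near a target behave like a Poisson process, which can be shown by factorial moments with a separate treatment of linearly dependent subsets.

The probabilities that we obtain are known in another field. Wachspress (1975) introduced them as finite element basis functions on polygons, and Warren *et al.* (2007) treat them on convex sets in any dimension.

## III. Prices in the LP with Fixed Commitments

There are $m$ commodities. A participant operates in one of the *modes* $z=0,\dots,K$, which list the feasible values of its integer variables. In mode $z$ it has a fixed cost $F_z$, with $F_0=0$. It also has a convex piecewise linear cost $c_z(x)$, defined on a polytope of net outputs $x\in\mathbb R^m$. Buyers have negative outputs and costs. We write $\theta=(c_0,\dots,c_K)$ and $F=(F_1,\dots,F_K)$. Outputs and costs are bounded by a constant.

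At price $q$, let
$$\pi_z(q)=\max_x\,[q\cdot x-c_z(x)],\qquad \Pi(q)=\max_z\,[\pi_z(q)-F_z].$$
Let $x_z(q)$ and $z(q)$ be maximizers, and put $x(q)=x_{z(q)}(q)$. The *loss* of mode $z$ at $q$ is $\Pi(q)-\pi_z(q)+F_z$.

The market has $n$ participants with independent, identically distributed types $(\theta_i,F_i)$. Prices are confined to a polytope $Q$, such as a box of floors and caps. Equivalently, imbalances are allowed at a penalty. A *commitment* $\mathbf z=(z_1,\dots,z_n)$ serves demand $D$ at cost
$$C(\mathbf z,D)=\min_{x_1,\dots,x_n}\Big\{\sum_i[F_{i,z_i}+c_{i,z_i}(x_i)]+\max_{q\in Q}q\cdot\Big(D-\sum_ix_i\Big)\Big\}.$$
By LP duality,
$$C(\mathbf z,D)=\max_{q\in Q}\Big\{q\cdot D-\sum_i[\pi_{i,z_i}(q)-F_{i,z_i}]\Big\}.\tag{3.1}$$
The maximizers in (3.1) are the *IP prices* of $\mathbf z$. The auctioneer's MIP minimizes $C(\mathbf z,D)$ over $\mathbf z$, and we denote its value by $C^*(D)$. Ties among commitments or prices may be broken by any measurable rule.

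Fix $\lambda$ in the interior of $Q$ and let $b=\mathbb E\,x(\lambda)$. Demand is
$$D=nb+\sqrt n\,T,$$
where $T$ is independent of the types and has a fixed density $g$. Thus $\lambda$ is the Walrasian price of the limit market.

**Definition 1:** Let
$$\Gamma(q)=\mathbb E\big[\pi_{z(\lambda)}(q)-\pi_{z(\lambda)}(\lambda)-(q-\lambda)\cdot x(\lambda)\big]\ge0 .$$
The **frozen price set** is $P=\{q\in Q:\Gamma(q)=0\}$.

These are the prices at which almost every participant, held in its Walrasian mode, is content with its Walrasian output. The set $P$ is compact and convex and contains $\lambda$. Let $V$ be the span of $P-\lambda$, let $d=\dim V$, and let $W=V^\perp$. Subscripts $V$ and $W$ denote orthogonal projections. We assume that $\lambda$ lies in the relative interior of $P$, and set
$$h(v)=\max_{q\in P}\,(q-\lambda)\cdot v,\qquad v\in V.$$

**Definition 2:** Draw $v\in V$ with density proportional to $e^{-h(v)}$. The **price lottery** $\mu$ is the law of $\lambda+\nabla h(v)$, the almost surely unique maximizer of $q\cdot v$ over $P$. If $d=0$, then $\mu$ is the point mass at $\lambda$.

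The intuition is as follows. With commitments frozen, a small imbalance $v\in V$ costs $h(v)$ more than its value at $\lambda$, and it sends the price to $\lambda+\nabla h(v)$. The many nearly tied commitments leave imbalances that are spread evenly near zero. Their number grows exponentially with the loss allowed, so the winner's rescaled imbalance has density proportional to $e^{-h}$.

## IV. Scarf's Example with Many Plants

Scarf's Smokestack plants have capacity 16, construction cost 53 and marginal cost 3. For his High Tech plants the figures are 7, 30 and 2. Let each of $n$ plants be of either kind with probability one half. Perturb each capacity and construction cost independently, using a Lipschitz density that is positive exactly on $(-1,1)$. Choose demand so that $\lambda=6.3$, and let $Q=[0,q^+]$.

At this price some plants of each kind are built, and all of those run at capacity. They would do so at any price of at least 3, so $P=[3,q^+]$. Table 1 gives the limits that follow from Theorems 2 and 3.

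**Table 1. Limit law of the IP price when the Walrasian price is 6.3**

| Cap $q^+$ | Probability of price 3 | Probability of price $q^+$ | Mean | Standard deviation |
|---|---|---|---|---|
| 9.6 | 0.50 | 0.50 | 6.3 | 3.3 |
| 36 | 0.90 | 0.10 | 6.3 | 9.9 |
| 333 | 0.99 | 0.01 | 6.3 | 32.8 |
| none | 1 | – | 3 | 0 |

The price spikes are not caused by a shortage of plants. They occur when the cheapest commitment leaves a vanishing amount of load unserved, and they are just frequent enough to make the mean price Walrasian. With no cap they disappear. The price is then 3, the value that O'Neill *et al.* (2005) found at every demand level they examined.

Now consider a day-ahead market with $m$ hours. A plant is either off or on for the day. If it is on, it pays a start-up cost $F$ and produces $x_t\in[x_t^-,x_t^+]$ in hour $t$ at marginal cost $c$. Suppose that $c$, $F$ and $(x^-,x^+)$ are independent, and that:

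- $c$ has a continuous density that is positive exactly on $(c^-,c^+)$;
- $F$ has a Lipschitz density that is positive exactly on $(F^-,F^+)$, with $F^->0$;
- $(x^-,x^+)$ has a bounded density on a compact subset of $\{0<x_t^-<x_t^+\ \forall t\}$;
- $Q=[q^-,q^+]^m$ with $q^-<c^-<c^+<q^+$, and $\pi_1(\lambda)\in(F^-,F^+)$ with positive probability.

Let $\bar c$ be the essential supremum of $c$ among plants that run at $\lambda$. Suppose that no $\lambda_t$ equals $c^-$ or $\bar c$. Corollary 1 shows that the hourly IP prices are asymptotically independent, with the limits in Table 2. It also shows that the peak hour always falls in the first row.

**Table 2. Limit law of the IP price in hour $t$**

| Walrasian price | Limit of the IP price |
|---|---|
| $\lambda_t>\bar c$ | $q^+$ with probability $(\lambda_t-\bar c)/(q^+-\bar c)$, otherwise $\bar c$ |
| $c^-<\lambda_t<\bar c$ | $\lambda_t$ |
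| $\lambda_t<c^-$ | $q^-$ with probability $(c^--\lambda_t)/(c^--q^-)$, otherwise $c^-$ |

## V. General Formulation and Proofs

**Assumption 1 (fixed costs):** Given $\theta$, the vector $F$ has a density on $\mathbb R^K$ that is Lipschitz with a constant independent of $\theta$.

Given $\theta$, consider the event that $z$ is the best and $z'$ the second-best mode at price $p$. Let $\kappa_{zz'}(\theta,p,r)$ be the density at $r\ge0$ of the loss of $z'$ on this event. The $K$ differences between the net profit of $z'$ and those of the other modes are a volume-preserving affine image of $F$, with a translation that is Lipschitz in $p$. Integrating out $K-1$ of them shows that $\kappa_{zz'}$ is bounded and Lipschitz in $(p,r)$, uniformly in $\theta$. It also shows that $\kappa_{zz'}=\kappa_{z'z}$ at $r=0$. Put
$$\kappa=\sum_{z\ne z'}\mathbb E\,\kappa_{zz'}(\theta,\lambda,0).$$
Let $\nu$ be the law of $x_{z'}(\lambda)-x_z(\lambda)$ when $(\theta,z,z')$ is weighted by $\kappa_{zz'}(\theta,\lambda,0)/\kappa$. This is the change in output when an indifferent participant switches modes. The law $\nu$ is symmetric and has bounded support.

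**Assumption 2 (sizes):** $\kappa>0$, and $\nu$ has a bounded density on $\mathbb R^m$.

The density condition holds if each difference $x_{z'}(\lambda)-x_z(\lambda)$ has a bounded density.

**Assumption 3 (smooth mean supply):** Uniformly over balls of radius $\varepsilon$ near $\lambda$, the probability that some $\pi_z$ is not affine on the ball is $O(\varepsilon)$. The function $\bar x(p,q)=\mathbb E\,x_{z(p)}(q)$ is continuously differentiable near $(\lambda,\lambda)$. At that point $H=(\partial_p+\partial_q)\bar x$ is positive definite, and $H_0=\partial_q\bar x$ is positive definite on $W$.

**Assumption 4 (stability of $P$):** The price $\lambda$ lies in the relative interior of $P$. For each $\varepsilon\in(0,1)$ there is $\eta>0$ such that, almost surely, every mode with loss at most $\eta$ at $\lambda$ satisfies
$$\pi_z(q+w)=\pi_z(q)+w\cdot x_z(\lambda)\qquad\text{for } |q-\lambda|\le\eta,\ w\in(1-\varepsilon)(P-\lambda).$$

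For the best mode and $q=\lambda$, this identity holds by the definition of $P$. The assumption asks that it survive small perturbations.

**Theorem 1:** The lottery $\mu$ has mean $\lambda$, and its support is the closure of the set of extreme points of $P$. If $P$ is a simple polytope, the probability of a vertex $q$ is proportional to
$$\frac{|\det(e_1,\dots,e_d)|}{\prod_{t=1}^d e_t\cdot(q-\lambda)},$$
where $e_1,\dots,e_d\in V$ are outer normals of the facets that meet at $q$. These probabilities are the Wachspress coordinates of $\lambda$.

**Proof:** Let $d\ge1$. The function $e^{-h}$ is Lipschitz and decays exponentially, so $\int e^{-h}\nabla h=-\int\nabla e^{-h}=0$. This gives the mean.

The lottery is carried by exposed points of $P$. If $v$ exposes $q$, the maximizers for directions near $v$ are near $q$, so $q$ is in the support. Exposed points are dense among the extreme points (Rockafellar, 1970, Theorem 18.6).

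On the normal cone at a vertex $q$ we have $h(v)=(q-\lambda)\cdot v$. Integrating $e^{-h}$ over the nonnegative combinations of $e_1,\dots,e_d$ gives the formula. □

We can now state the main result. Its basic case is $J=1$ and $\delta^1=0$.

**Theorem 2:** Suppose that Assumptions 1–4 hold, and fix $k\ge1$.

1. If $d=0$, the IP prices of the $k$ cheapest commitments converge in probability to $\lambda$.
2. Let $d\ge1$. Let $\delta^1,\dots,\delta^J$ be bounded deterministic sequences in $\mathbb R^m$ with $n|(\delta^j-\delta^{j'})_V|/\log n\to\infty$ for $j\ne j'$. Take the IP prices of the $k$ cheapest commitments at each demand $D+\delta^j$. These $Jk$ prices converge jointly in distribution to independent draws from $\mu$.
3. If $d\ge1$, the costs of the $k$ cheapest commitments differ by $O_P(\log n/n)$. Also, $C^*(D+\delta)-C^*(D)\to\lambda\cdot\delta$ in probability for each fixed $\delta$.

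**Proof:** Write $L=\log n$ and $X(p)=\sum_ix_i(p)$, and let $\mathbf z(p)$ be the commitment of best modes at $p$. "With high probability" means with probability tending to one.

*Step 1: Prices approach $P$.* This step uses only that demand is $nb+O_P(\sqrt n)$. Take the objective in (3.1), subtract its value at $\lambda$, and divide by $n$. For $\mathbf z=\mathbf z(\lambda)$ the result converges in probability to $-\Gamma$, uniformly on $Q$, by the law of large numbers and a uniform Lipschitz bound. Changing $o(n)$ modes changes it by $o(1)$. So the IP prices of all commitments within $o(n)$ changes of $\mathbf z(\lambda)$ are uniformly within $o_P(1)$ of $P$.

Setting $q=\lambda$ in (3.1) shows that $C(\mathbf z,D)$ exceeds $\lambda\cdot D-\sum_i\Pi_i(\lambda)$ by at least the total loss of $\mathbf z$ at $\lambda$. For $\mathbf z(\lambda)$ the excess is $O(|D-X(\lambda)|)=O_P(\sqrt n)$, and changing one mode changes the cost by $O(1)$. The $k$ cheapest commitments therefore have total loss $O_P(\sqrt n)$.

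By Assumption 1, only $O_P(n^{3/4})$ participants have a second-best mode with loss below $n^{-1/4}$. So the $k$ cheapest commitments differ from $\mathbf z(\lambda)$ in $O_P(n^{3/4})$ places. This proves part 1. From now on $d\ge1$.

*Step 2: Supply is locally linear.* Let $p\to\lambda$ and $\ell\to\infty$ be deterministic, with $\ell=o(n)$. Define
$$f_n(v)=\frac n{\ell^2}\sum_i\Big[\Pi_i\big(p+\tfrac\ell nv\big)-\Pi_i(p)-\tfrac\ell n\,v\cdot x_i(p)\Big],\qquad \Delta_n(v)=\frac{X(p+\ell v/n)-X(p)}{\ell}.$$
Define $f_n^0$ in the same way, with $\pi_{i,z_i(p)}$ in place of $\Pi_i$. We claim that, in probability and uniformly on compact sets,
$$f_n(v)\to\tfrac12v\cdot Hv,\qquad \Delta_n(v)\to Hv,\qquad f_n^0(v)\to\tfrac12v\cdot H_0v.\tag{5.1}$$

By Assumptions 1 and 3, each bounded difference $x_i(p+\ell v/n)-x_i(p)$ is nonzero with probability $O(\ell/n)$. So $\Delta_n(v)$ has variance $O(1/\ell)$ and mean $Hv+o(1)$, uniformly for bounded $v$. Since $f_n(v)=\int_0^1v\cdot\Delta_n(tv)\,dt$, the first limit holds pointwise. The third follows in the same way.

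Both $f_n$ and $f_n^0$ are convex, and $\Delta_n$ is a subgradient of $f_n$. Pointwise convergence of convex functions on a dense set, to a differentiable limit, implies locally uniform convergence of the functions and of their subgradients (Rockafellar, 1970, Theorems 10.8 and 24.5). Applying this along almost surely convergent subsequences gives (5.1).

*Step 3: Choosing the price before the demand.* We introduce an auxiliary market with the same types. Independently of the types and of each other, draw $Y$ from the standard normal density $\gamma$ on $\mathbb R^m$, and $U$ from a continuous density $\varphi$ supported in the unit ball. Set
$$\ell=L^{1/4},\qquad p=\lambda+Y/\sqrt n,\qquad D=X(p)+\ell U.$$
In both markets write $T=(D-nb)/\sqrt n$ and $Z=(X(\lambda)-nb)/\sqrt n$.

Let $B_n$ be uniformly bounded functions of the types and the demand, and let $\beta$ be a constant. We claim that if
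$$\mathbb E_{\rm aux}\big[(B_n-\beta)\,\omega(Z,Y)\big]\to0\quad\text{for all continuous compactly supported }\omega,\tag{5.2}$$
then $\mathbb E B_n\to\beta$ in the actual market. In particular, events of vanishing probability and $O_P$ bounds carry over to the actual market.

Consider the conditional density of $T$ given the types in the auxiliary market, evaluated at the realized $T$. Write it as an integral over the possible values $y$ of $Y$, and substitute $y=Y+\ell v/\sqrt n$. This gives
$$\int\gamma(Y+\ell v/\sqrt n)\,\varphi(U-\Delta_n(v))\,dv.$$
We have $v\cdot\Delta_n(v)\ge f_n(v)$. By convexity and (5.1), with high probability $|\Delta_n(v)|>2$ for all $v$ outside a fixed ball, where the integrand then vanishes. So the integral converges in probability to $\gamma(Y)/\det H$. Applying (5.1) at $\lambda$ with scale $\sqrt n$ also gives $T=Z+HY+o_P(1)$.

Now consider a third law, under which $T$ has conditional density $\gamma(H^{-1}(T-Z))/\det H$ given the types. Its likelihood ratio to the auxiliary law of the types and $T$ tends to one in auxiliary probability. The total variation distance between these two laws therefore tends to zero.

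By approximation in $L^1$ we may take $g$ continuous with compact support. Since $Z$ is tight, we may insert a continuous compactly supported cutoff $\chi(Z)$. With this cutoff, the density of the actual law relative to the third law is $\omega(Z,H^{-1}(T-Z))$, where
$$\omega(Z,Y)=\chi(Z)\,g(Z+HY)\det H/\gamma(Y).$$
This function is continuous with compact support, and the claim follows.

In the remaining steps we work in the auxiliary market and fix $Y$ and $U$, with $U_V\neq0$. The price $p$ is then deterministic, and the types are still independent.

*Step 4: Reduction to the marginal participants.* Let $\tau=L^3/n$. Let $M$ be the set of participants whose second-best mode at $p$ has loss $r_i\le\tau$. Then $|M|/L^3\to\kappa$ in probability. For $i\in M$, let $a_i$ be the change in output at $p$ when $i$ switches to that mode.

Given $i\in M$, a third mode has loss at most $\tau$ with probability $O(\tau)$. Some $\pi_{i,z}$ fails to be affine on the ball of radius $n^{-1/3}$ about $\lambda$ with probability $O(n^{-1/3})$. With high probability neither happens for any $i\in M$.

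Moreover, $\kappa_{zz'}(\theta,p,r)=\kappa_{zz'}(\theta,\lambda,0)+O(n^{-1/2})$ for $r\le\tau$. Let $\mathcal G$ record $M$ and the types outside $M$. By a coupling that fails with probability $o(1)$, we may assume that, given $\mathcal G$, all the $r_i$ and $a_i$ are independent, with $r_i$ uniform on $[0,\tau]$ and $a_i\sim\nu$.

For $S\subseteq M$, let $\mathbf z^S$ be obtained from $\mathbf z(p)$ by switching the members of $S$. Write
$$r(S)=\sum_{i\in S}r_i,\qquad a(S)=\sum_{i\in S}a_i,\qquad u^j_S=\ell U+\delta^j-a(S),$$
and let $C_0^j=p\cdot(D+\delta^j)-\sum_i\Pi_i(p)$. Every commitment not of the form $\mathbf z^S$ costs more than $C_0^j+\tau$. With $u=u_S^j$, equation (3.1) becomes
$$C(\mathbf z^S,D+\delta^j)=C_0^j+r(S)+\max_{q\in Q}\big[(q-p)\cdot u-G_S(q)\big],\tag{5.3}$$
where
$$G_S(q)=\sum_i\big[\pi_{i,z_i^S}(q)-\pi_{i,z_i^S}(p)-(q-p)\cdot x_{i,z_i^S}(p)\big]$$
is a sum of nonnegative convex terms.

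For $y\in W$, let $G(y)$ be the sum of the terms with $i\notin M$ at $q=p+y$. Then $G_S(p+y)\ge G(y)$, with equality for $|y|\le n^{-2/5}$. On $W$ define the nonnegative, convex, $\mathcal G$-measurable function
$$\psi_n(u_W)=\max\{y\cdot u_W-G(y):y\in W,\ |y|\le n^{-2/5}\}.$$
By (5.1) at scale $n^{3/5}$ and convexity, with high probability $G(y)=\Omega(n^{1/5})$ for all $|y|\ge n^{-2/5}$. By (5.1) at scale $\sqrt L$ and conjugation,
$$(n/L)\,\psi_n(\sqrt L\,y)\to\psi(y)\tag{5.4}$$
locally uniformly in probability, where $\psi$ is a positive definite quadratic form on $W$. If $W=\{0\}$, these terms are absent.

Fix $\varepsilon\in(0,1)$. We claim that with high probability, for all $S$ and $j$,
$$\psi_n(u_W)+(1-\varepsilon)h(u_V)\le\max_{q\in Q}\big[(q-p)\cdot u-G_S(q)\big]\le\psi_n(u_W)+(1+\varepsilon)h(u_V),\tag{5.5}$$
and every maximizer has the form
$$q=\lambda+w+o(1),\qquad w\in(1+\varepsilon)(P-\lambda),\qquad w\cdot u_V\ge(1-\varepsilon)h(u_V).\tag{5.6}$$

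Every mode used in $\mathbf z^S$ has loss $O(n^{-1/2})$ at $\lambda$, so Assumption 4 applies to it. In particular, $x_z(p)$ and $x_z(\lambda)$ have the same projection on $V$. Hence, for $y\in W$ in a fixed small ball,
$$G_S(p+y+w)=G_S(p+y)\qquad\text{for }w\in(1-\varepsilon)(P-\lambda).$$
These prices lie in $Q$ when $|y|\le n^{-2/5}$ and $n$ is large. Maximizing over them gives the lower bound in (5.5). A local minimum of a convex function is global, so we also have $G_S(p+y+w)\ge G_S(p+y)\ge G(y)$ for all $w\in V$.

Now let $q=p+y+w$ be a maximizer, with $y\in W$ and $w\in V$. All the $\mathbf z^S$ differ from $\mathbf z(\lambda)$ in $O_P(\sqrt n)$ places. So Step 1 gives $y=o(1)$ and $w\in(1+\varepsilon)(P-\lambda)$. The maximum is nonnegative and $|u|=O(L^3)$, so $G(y)\le G_S(q)=O(L^3)$. This forces $|y|<n^{-2/5}$. The maximum is therefore at most $\psi_n(u_W)+w\cdot u_V$. This gives the upper bound in (5.5), and comparison with the lower bound gives (5.6).

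*Step 5: Counting subsets by their loss.* For each continuous, exponentially decaying $f$ on $[0,\infty)$, a mean and variance calculation gives
$$\frac1L\sum_{i\in M}f(\kappa nr_i/L)\to\int_0^\infty f\tag{5.7}$$
in probability. We condition on $\mathcal G$ and the $r_i$. By passing to almost surely convergent subsequences, we may treat these data as deterministic, with (5.4) holding and (5.7) holding for all such $f$. Only the $a_i$ remain random.

Let $\rho(x)=1/(1+e^x)$. For $\sigma>0$, let $\Pr_\sigma$ be the law of the random set that contains each $i\in M$ independently with probability $\rho(r_i/\sigma)$. We use this law only for counting. Denote its entropy by $\log\Lambda$, denote the mean of $r(S)$ by $\bar r$, and put $s_S=(r(S)-\bar r)/\sigma$. Then
$$\Pr\nolimits_\sigma(S)=e^{-s_S}/\Lambda.\tag{5.8}$$
The entropy is continuous and increasing in $\sigma$. By (5.7), at $\sigma=\alpha L/(\kappa n)$ it equals $(\alpha\pi^2/6+o(1))L$. So we can choose $\sigma$ such that $\Lambda=n^dL^{(1-d)/2}$. With $\alpha=6d/\pi^2$, this choice gives
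$$\sigma\sim\frac{\alpha L}{\kappa n},\qquad \bar r=\Theta(L\sigma),\qquad \frac{\Lambda}{\sqrt L}\Big(\frac\sigma{\sqrt L}\Big)^d\to\Big(\frac\alpha\kappa\Big)^d.\tag{5.9}$$

There is a constant $\beta_1>0$ such that, for every bounded interval $I$,
$$\sqrt L\,\Pr\nolimits_\sigma(s_S\in I)\to\beta_1|I|,\qquad \sup_x\Pr\nolimits_\sigma(x\le s_S\le x+1)=O(L^{-1/2}).\tag{5.10}$$
To see this, note that the variance of $s_S$ is asymptotic to a positive multiple of $L$, and that the third absolute moments of its summands total $O(L)$. So $s_S/\sqrt L$ is asymptotically normal. With $\rho_i=\rho(r_i/\sigma)$, the characteristic function of $s_S$ at $\xi$ has modulus at most
$$\exp\Big(-\sum_i\rho_i(1-\rho_i)\big(1-\cos(\xi r_i/\sigma)\big)\Big).$$
For $|\xi|\le A$ this is $e^{-\Omega(L\xi^2)}$, because $\Omega(L)$ of the ratios $r_i/\sigma$ lie in $[1/(2A),1/A]$.

Let $f$ be integrable with compactly supported Fourier transform. By Fourier inversion and dominated convergence, $\sqrt L\,\mathbb E_\sigma f(s_S)\to\beta_1\int f$, and $\sqrt L\,\mathbb E_\sigma f(s_S-x)$ is bounded uniformly in $x$. Convergence on this class of functions implies convergence on bounded intervals (Breiman, 1968, Chapter 10). The class also contains a nonnegative majorant of the indicator of $[0,1]$. This proves (5.10).

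*Step 6: The Poisson limit.* To each $S$ and $j$ associate the point
$$(s,v,y)=\big(s_S,\ (u^j_S)_V/\sigma,\ (u_S^j)_W/\sqrt L\big)\in\mathbb R\times V\times W.$$
Let $\Sigma$ be the covariance matrix of $\nu$. Let $R$ be a centered normal vector with covariance $(\alpha\int_0^\infty\rho^2)\Sigma$. Let $\gamma_1$ be the centered normal density with covariance $(\alpha\int_0^\infty\rho(1-\rho))\Sigma$.

We claim that the $J$ point processes converge jointly to processes that, given $R$, are independent and Poisson with intensity
$$\beta_2\,e^s\,\gamma_1(y+R)\,ds\,dv\,dy,\qquad \beta_2=\beta_1(\alpha/\kappa)^d.\tag{5.11}$$
The limiting counts in bounded boxes have exponential moments, so it suffices to prove convergence of the factorial moments.

Fix $N\ge1$, labels $j_1,\dots,j_N$, and bounded boxes $B_1,\dots,B_N$. We must find the expected number of tuples of distinct pairs $(S_t,j_t)$ whose points lie in the respective boxes. For large $n$ the sets $S_t$ must be nonempty, since $s_\emptyset\to-\infty$. They must also be distinct, since $|(\delta^j-\delta^{j'})_V|/\sigma\to\infty$.

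For each nonempty $I\subseteq\{1,\dots,N\}$, let *cell* $I$ consist of the participants that belong to $S_t$ exactly when $t\in I$. If the sets are drawn independently from $\Pr_\sigma$, the size of this cell is a sum of independent indicators. Its mean is asymptotic to
$$\alpha L\int_0^\infty\rho^{|I|}(1-\rho)^{N-|I|}.$$
Call a tuple *typical* if every cell size is within $L^{3/4}$ of its mean. By Bernstein's inequality, atypical tuples have probability $e^{-\Omega(\sqrt L)}$. By (5.8), the number of atypical tuples with bounded $s$-coordinates is at most $\Lambda^Ne^{-\Omega(\sqrt L)}$. We distinguish three cases.

(a) *Typical tuples.* The sums of the $a_i$ over different cells are independent. For the cells $\{t\}$ we use the local limit theorem: normalized sums of independent, identically distributed centered vectors with bounded density and finite variance have densities that converge uniformly to the normal density (Bhattacharya and Rao, 1976, Theorem 19.1). For the other cells we use the central limit theorem.

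It follows that the joint density of the vectors $a(S_t)/\sqrt L$ converges, locally uniformly and uniformly over typical tuples, to a centered normal density. Its covariance has diagonal blocks $(\alpha\int\rho)\Sigma$ and off-diagonal blocks $(\alpha\int\rho^2)\Sigma$. Its value at $(x_1,\dots,x_N)$ is therefore $\mathbb E\prod_t\gamma_1(x_t-R)$.

On the boxes we have $a(S_t)/\sqrt L=-y_t+o(1)$, because $\ell=o(\sqrt L)$. So the joint density of the coordinates $(v_t,y_t)$ is
$$(\sigma/\sqrt L)^{dN}\Big(\mathbb E\prod_t\gamma_1(y_t+R)+o(1)\Big).$$
By (5.8) and (5.10), the number of sets with $s_S$ in a given bounded interval is $\Lambda L^{-1/2}(\beta_1\int e^sds+o(1))$, the integral being over that interval. Removing the atypical tuples does not change the leading term of the count. By (5.9), the contribution of typical tuples converges to the factorial moment of (5.11).

(b) *Atypical tuples whose incidence vectors are linearly independent.* Choose $N$ participants on which the incidence matrix is nonsingular, and condition on all the other $a_i$. The determinant is a nonzero integer, so the joint density of the $a(S_t)$ is bounded by a constant. Each tuple therefore lands in the boxes with probability $\sigma^{dN}L^{O(1)}$. Since $\Lambda\sigma^d=L^{O(1)}$, the total contribution is at most $L^{O(1)}e^{-\Omega(\sqrt L)}\to0$.

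(c) *Tuples whose incidence vectors are linearly dependent.* Choose a maximal independent subtuple, of length $N'<N$. Its span contains at most $2^{N'}$ zero-one vectors, so it has a bounded number of completions.

The subtuple must be atypical. Otherwise all its cells are nonempty. In any linear combination that gives a zero-one vector, the cells $\{t\}$ then force each coefficient to be 0 or 1, and the cell common to all the sets forces their sum to be at most 1. The span would contain no further nonempty set. So the bound in (b), applied with $N'$, shows that this contribution also vanishes.

This proves the claim.

*Step 7: The cheapest commitments.* We first exclude competitive points with very negative $s$. Fix a level $\zeta_0$ and a large integer $A$. Consider the points with $-A-1\le s<-A$ and
$$s+\tfrac12h(v)+\psi_n(\sqrt L\,y)/\sigma\le\zeta_0.\tag{5.12}$$
The function $h$ grows linearly. By (5.4) and convexity, the last term on the left grows at least linearly in $|y|$, uniformly in large $n$. So $(v,y)$ lies in a set of volume $O(A^m)$.

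The density of $(v,y)$ is $O((\sigma/\sqrt L)^d)$ for a typical set. For an atypical nonempty set the bound is larger by a factor of at most $L^{m/2}$. By (5.8)–(5.10), the expected number of such points is at most a constant times
$$\Lambda e^{-A}A^m(\sigma/\sqrt L)^d\big(L^{-1/2}+L^{m/2}e^{-\Omega(\sqrt L)}\big)=O(A^me^{-A}).$$
This is summable in $A$, uniformly in $n$. The empty set violates (5.12), because $h((\ell U+\delta^j)_V)\to\infty$ while $\bar r\to0$. So, with probability arbitrarily close to one, all points that satisfy (5.12) lie in a fixed compact set.

Define the normalized cost of a commitment as $(C-C_0^j-\bar r)/\sigma$. For commitments not of the form $\mathbf z^S$ it exceeds $(\tau-\bar r)/\sigma\to\infty$. For $\mathbf z^S$ it is at least the left side of (5.12). By (5.3)–(5.5), on compact sets it converges uniformly to
$$\zeta=s+h(v)+(\kappa/\alpha)\psi(y).$$
In the coordinates $(\zeta,v,y)$, the intensity (5.11) factors as
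$$\beta_2\;e^\zeta d\zeta\;\cdot\;e^{-h(v)}dv\;\cdot\;e^{-(\kappa/\alpha)\psi(y)}\gamma_1(y+R)\,dy.$$
The last two factors have finite positive mass. So each limit process has infinitely many points, with distinct values of $\zeta$ and finitely many below any level. The points of the $k$ cheapest commitments at each demand therefore converge in distribution to the $k$ points with smallest $\zeta$.

By the factorization, the $v$-coordinates of these $Jk$ points are independent with density proportional to $e^{-h}$, whatever the value of $R$. Almost surely each has a unique maximizer over $P$. Letting $\varepsilon\to0$ in (5.6) shows that the prices converge jointly to independent draws from $\mu$.

This limit holds conditionally on $Y$, $U$ and $\mathcal G$. Deleting the participants in $M$ changes $Z$ by $o_P(1)$, so $Z$ is within $o_P(1)$ of a $\mathcal G$-measurable vector. Hence (5.2) holds for every bounded continuous function of the prices, with $\beta$ its mean under independent draws from $\mu$. Step 3 now gives part 2.

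Finally, the $k$ cheapest costs equal $C_0^j+\bar r+O_P(\sigma)$. Here $\bar r\to0$, and $C_0^j$ depends on $\delta^j$ only through $p\cdot\delta^j$. Applying this to the shifts $0$ and $\delta$ separately, and using Step 3, gives part 3. □

O'Neill *et al.* (2005) impose market clearing as a hard constraint. This corresponds to $Q=\mathbb R^m$, or to $Q=\mathbb R^m_+$ with free disposal.

**Theorem 3:** Let $Q$ be an unbounded polyhedron. Suppose that $P$ contains no line, and that Assumptions 1–4 hold for $Q\cap[-A,A]^m$ for all large $A$. Then parts 1 and 2 of Theorem 2 hold, where $e^{-h}=0$ wherever $h=\infty$.

**Proof:** Let $h_A$ and $\mu_A$ belong to the truncated market. Since $P$ contains no line, $h$ is finite on a convex cone with nonempty interior in $V$. For almost every $v$ in this cone the maximizer over $P$ exists and is unique. It is also the truncated maximizer once $A$ is large. As $e^{-h_A}$ decreases to $e^{-h}$, we get $\mu_A\to\mu$ in total variation.

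So, for large $A$, all truncated prices of the $k$ cheapest truncated commitments lie inside the open cube with limiting probability close to one. On that event, concavity in (3.1) shows that removing the truncation changes neither their costs nor their prices. It can only raise the costs of other commitments. Let $n\to\infty$ and then $A\to\infty$. □

When $P$ is unbounded, the mean of $\mu$ need not be $\lambda$, as the last row of Table 1 shows.

**Corollary 1:** The markets of Section IV have the limit laws in Tables 1 and 2. In the day-ahead market the hourly prices are asymptotically independent, and $\max_t\lambda_t>\bar c$.

**Proof:** In both markets Assumptions 1 and 2 follow directly from the stated densities. In Scarf's example each $\pi_z$ is affine on $[3,\infty)$, $W=\{0\}$, and $H>0$. So Assumptions 3 and 4 hold, and Theorems 1–3 give Table 1.

In the day-ahead market,
$$\pi_1(q)=\sum_t\max\{x_t^-(q_t-c),\,x_t^+(q_t-c)\}.$$
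This decreases in $c$ at a rate bounded away from zero. So the marginal costs of running plants have support $[c^-,\bar c]$. Hence $P$ is a product whose factors, in the three rows of Table 2, are $[\bar c,q^+]$, $\{\lambda_t\}$ and $[q^-,c^-]$.

The function $\pi_1$ has kinks only where some $q_t=c$, which gives the first part of Assumption 3. Let $\Psi$ be the distribution function of $F$. Then
$$\bar x_t(p,q)=\mathbb E\big[\big(x_t^-+(x_t^+-x_t^-)\mathbf 1\{c<q_t\}\big)\Psi(\pi_1(p))\big],$$
which is continuously differentiable. The matrix $H_0$ is diagonal and nonnegative, with positive entries in the hours where $c^-<\lambda_t<\bar c$. The matrix $H-H_0=\mathbb E[\Psi'(\pi_1(\lambda))\,x_1(\lambda)x_1(\lambda)^{\top}]$ is positive definite. So Assumption 3 holds.

Suppose that running has loss at most $\eta$ at $\lambda$. Lowering $c$ by $O(\eta)$ then makes running strictly profitable, so by independence $c\le\bar c+O(\eta)$ almost surely. For small $\eta$, no such cost lies between $q_t$ and $q_t+w_t$ in an hour with $w_t\neq0$. This gives Assumption 4.

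Since $P$ is a product, $h$ is a sum over hours, and the coordinates of $\mu$ are independent. Their probabilities are determined by the mean. Finally, a running plant satisfies
$$0<F^-\le\pi_1(\lambda)\le(\max_t\lambda_t-c)\sum_tx_t^+.$$
Capacities are bounded, so $\max_t\lambda_t>\bar c$. □

We turn to the economic consequences. A participant's *lost opportunity cost* at $q$ is $\Pi_i(q)$ less the profit of its assigned plan at $q$. Let $\Phi(q)=\mathbb E\,\Pi(q)-q\cdot b$.

**Theorem 4:** Suppose that $Q$ is bounded, Assumptions 1–4 hold, and $P\ne\{\lambda\}$.

1. *Start-up prices.* Total lost opportunity cost at the IP price, divided by $n$, converges in distribution to $\Phi(q)-\Phi(\lambda)$ with $q\sim\mu$. This limit is bounded below by a positive constant. With high probability, $\Omega(n)$ participants need nonzero prices on their integer decisions to accept their assigned plans.
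2. *Price impact.* Let $e\notin W$, let $n\varepsilon_n/\log n\to\infty$, and fix a neighborhood of an extreme point of $P$. With high probability there is an $\varepsilon\in[0,\varepsilon_n]$, depending on the bids and the demand, such that the IP price falls in this neighborhood when participant 1 shifts all its offered quantities by $-\varepsilon e$.
3. *Entry.* Consider an all-or-nothing entrant with fixed output $x$ and cost $c\ne\lambda\cdot x$. With high probability it lowers total cost if and only if $c<\lambda\cdot x$. If $\min_Pq\cdot x<c<\max_Pq\cdot x$, then testing its profitability at the IP commodity price gives the wrong answer with probability bounded away from zero. At the average IP price of the $k$ cheapest commitments, the limit superior of the error probability is at most
$$\frac{\operatorname{Var}_\mu(q\cdot x)}{k\,(\lambda\cdot x-c)^2}.$$

**Proof:** (1) At an IP price, each assigned output is optimal within the assigned mode. By Step 1 and the uniform law of large numbers, average lost opportunity cost at that price $q$ is within $o_P(1)$ of
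$$\mathbb E[\Pi(q)-\pi_{z(\lambda)}(q)+F_{z(\lambda)}]=\Phi(q)-\Phi(\lambda)-\Gamma(q).$$
Theorem 2 gives the limit, since $\Gamma=0$ on $P$. The convex function $\Phi$ has zero gradient and Hessian $H$ at $\lambda$, so $\lambda$ is its unique minimizer. The support of $\mu$ is compact and excludes $\lambda$, which gives the lower bound. Individual lost opportunity costs are bounded, so $\Omega(n)$ of them are positive.

(2) We may assume $\varepsilon_n\le1$. In (3.1), the shift is equivalent to raising demand by $\varepsilon e$. Apply Theorem 2 with $\delta^j=(j/J)\varepsilon_ne$. By Theorem 1, the interior of the neighborhood has some probability $\beta>0$ under $\mu$. All $J$ prices miss it with probability at most $(1-\beta)^J+o(1)$, and $J$ is arbitrary.

(3) The entrant lowers cost exactly when $c<C^*(D)-C^*(D-x)$, and the right side converges in probability to $\lambda\cdot x$. Under the stated inequalities, some extreme point of $P$ lies strictly on the opposite side of the hyperplane $q\cdot x=c$ from $\lambda$. The open half-space on that side has positive probability under $\mu$. The last bound follows from Theorem 2 and Chebyshev's inequality. □

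## VI. Conclusions, Applications, and Extensions

Under our assumptions, IP prices converge to the Walrasian price exactly when the continuous decisions alone determine the price in the limit market. Otherwise, with bounded prices, they are right on average but stay away from the Walrasian price with high probability. By contrast, convex hull prices converge to $\lambda$, since they minimize a sample version of $\Phi$.

The results bear on three questions that O'Neill *et al.* (2005) left open. The first is Scarf's test for entry. One IP commodity price does not in general give a reliable test, even in a large market. The average over the $k$ cheapest commitments does, as $n$ and then $k$ grow.

The second is strategic bidding. When $P$ is not a point, a participant's ability to move the price does not vanish with its market share. The manipulation in Theorem 4 requires exact knowledge of the other bids and of demand. We have not analyzed equilibrium bidding.

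The third is the distributional effect of suboptimal solutions. When $P$ is not a point, commitments that differ in cost by $O_P(\log n/n)$ have asymptotically independent prices. A tighter optimality tolerance therefore cannot stabilize the price unless it singles out the optimum. Even then, the price is redrawn by a vanishing change in load.

Our results are asymptotic, with the number of commodities fixed, and they give no error bound for a market of given size. Assumption 2 also requires the outputs of marginal participants to vary in all $m$ directions. It would be useful to know the limit law when commitments affect only a few hours each, and when the number of hours and locations grows with the market.
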